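\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\red}{\mathcal{R}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\LPN}{\mathsf{LPN}}
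\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Rand}{\mathsf{Rand}}

\title{From Sparse Noisy Parities to Local Pseudorandom Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We construct local pseudorandom generators with polynomial stretch from sparse learning parity with noise (LPN), on uniformly random equations and at any inverse-polynomial noise rate. To our knowledge, such generators were previously known only under assumptions that already posit the hardness of a noiseless local function.

Our main result is a reduction that turns $O(m)$ noisy $k$-sparse parities into $m$ noiseless outputs of Goldreich's generator, for a predicate of constant arity, on a uniformly random hypergraph and with the same secret. Consequently, hardness of sparse LPN with $n^{1+\epsilon}$ equations gives generators in $\NC^0$ with any polynomial stretch and negligible distinguishing advantage. If sparse LPN is hard with any polynomial number of equations, for a suitable $k$, then the local-generator assumption of Daniely and Vardi holds. Hence all the hardness-of-learning results that they derived from it follow from sparse LPN. These include results for DNF formulas, intersections of halfspaces, automata and neural networks.
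\end{abstract}

\section{Introduction}

A pseudorandom generator (PRG) is \emph{local} if each of its output bits depends on a constant number of seed bits. It has \emph{polynomial stretch} if it maps $n$ bits to $n^s$ bits for a constant $s>1$. Generators with both properties are used for secure computation with constant overhead \citep{IKOS08} and for indistinguishability obfuscation \citep{JLS21}. In learning theory, \citet{DV21} showed that one assumption on such generators accounts for nearly all the hardness results for improper learning that were known at the time, and for many new ones.

It is therefore natural to ask what the assumption itself can be based on. The standard candidate, due to \citet{Gol00}, applies a fixed predicate to random tuples of seed bits. Its pseudorandomness is supported by lower bounds against restricted families of attacks \citep{FPV15,AL16}, and by reductions from the one-wayness of the same construction \citep{App13}.

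In this work we derive it from \emph{sparse LPN}, also known as noisy $k$-XOR. Here one is given random linear equations over $GF(2)$, each in $k=O(1)$ of the $n$ unknowns, and each right-hand side is flipped with probability $\eta$. We use the regime $\eta\le n^{-\delta}$, where $\delta>0$ is an arbitrarily small constant. Low-noise sparse LPN is a common assumption in code-based cryptography \citep{Ale03,ABW10,DIJL23,RVV24,CHKV25}. We show that its noise can be removed altogether, at the price of replacing the parity by another predicate of constant arity. We now describe the consequences and compare them with earlier work.

\paragraph{Local pseudorandom generators.}
The question of how much a local PRG can stretch goes back to \citet{CM01} and \citet{MST06}. \citet{AIK06} obtained output length $n+o(n)$ from a wide range of standard assumptions, and \citet{AIK08} obtained linear stretch from a sparse LPN assumption of \citet{Ale03}. For polynomial stretch, \citet{App13} and \citet{AK19} gave constructions from the one-wayness of Goldreich's function with polynomially many outputs.

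The works closest to ours are those of \citet{RVV24} and \citet{ABCM25}. They obtain polynomial stretch from sparse LPN for a relaxed primitive, a \emph{structured-seed} PRG. Its seed is not uniform: it is drawn from a special distribution, and contains a compressed description of the noise. This suffices for obfuscation and for several other applications, but it does not give a local PRG. Sparse LPN is also known to give pseudorandom functions of logarithmic depth \citep{DJK26}.

We obtain local PRGs with a uniform seed, any polynomial stretch and negligible distinguishing advantage. It suffices that sparse LPN is hard for a single choice of constants $k,\epsilon,\delta$, with $n^{1+\epsilon}$ equations and noise rate $n^{-\delta}$.

\paragraph{Goldreich's generator on random hypergraphs.}
Algorithms for noisy XOR give attacks on Goldreich's generator \citep{FPV15}, and there is a rich set of reductions among noisy XOR problems \citep{BH26}. We are not aware of an earlier reduction from noisy XOR to a noiseless random local function with polynomial stretch. We give one that preserves the secret and loses only a constant factor in the number of equations. It transfers both pseudorandomness and one-wayness.

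The hypergraph is uniformly random on both sides of the reduction. This matters, since the stronger conjectures that assert hardness on every expander have been refuted, for noisy XOR and for the XOR-MAJ predicate \citep{BLRS26,HS26}.

\paragraph{Hardness of learning.}
\citet{DV21} assume that for every $s>1$ there is a predicate for which Goldreich's generator with $n^s$ outputs is pseudorandom. Several later works proved hardness of individual learning problems from noisy linear equations. \citet{ABCM25} did so for DNF formulas under sparse LPN. Under subexponential lattice assumptions, \citet{Tie24} did so for intersections of $\omega(\log\log n)$ halfspaces, and \citet{Var26} for juntas and decision trees. We show that sparse LPN implies the assumption of Daniely and Vardi exactly as they stated it. Thus every theorem proved under that assumption, distribution-free or distribution-specific, holds under sparse LPN.

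\paragraph{Removing noise.}
The idea of hiding noise behind a deterministic function is familiar from learning with rounding \citep{BPR12}, where rejection sampling has also been used \citep{BGMRR16}. Rounding does not work with constant locality, because a constant fraction of the inputs lie on the boundary of the predicate. Our contribution is a way to sample these boundary inputs, with the right frequency and with correct labels. We also use the known observation that a sparse equation through a prescribed unknown acts as an encryption of that unknown \citep{DIJL23,CHKV25}.

\paragraph{What remains open.}
Our reduction needs an inverse-polynomial noise rate, and we do not know how to start from constant noise. The arity of our predicate is a very large constant, and we prove nothing about small predicates such as XOR-MAJ. In particular, we do not recover the lower bounds of \citet{DV21} for a constant number of halfspaces or neurons, which use a separate assumption on XOR-MAJ.

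\paragraph{A summary of our contribution.}
\begin{itemize}
\item A secret-preserving reduction from low-noise sparse LPN to Goldreich's generator on random hypergraphs.
\item Pseudorandomness and one-wayness of Goldreich's generator with polynomial stretch, for a suitable predicate, under decision and search sparse LPN respectively.
\item PRGs in $\NC^0$ with any polynomial stretch and negligible advantage, under sparse LPN with $n^{1+\epsilon}$ equations.
\item The main assumption of \citet{DV21}, and its consequences for learning, under sparse LPN.
\end{itemize}

Section~\ref{sec:prelim} contains the definitions and assumptions, and Section~\ref{sec:results} the formal statements. Section~\ref{sec:technique} explains the ideas. Complete proofs appear in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

Vectors are written in bold, and $[n]=\{1,\ldots,n\}$. The Hamming weight of $\bx$ is $|\bx|$, and $\oplus$ is addition modulo $2$. For a tuple $S=(i_1,\ldots,i_k)$ we write $\bx_S=(x_{i_1},\ldots,x_{i_k})$. The indicator function of a set $A$ is $\ind_A$. A distribution on a finite set is identified with its vector of probabilities. Two distributions are \emph{$\Delta$-close} if their total variation distance is at most $\Delta$. A Boolean function is \emph{balanced} if it equals $1$ on exactly half of its inputs. Lengths such as $n^s$ are rounded down.

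An \emph{efficient adversary} is a family of polynomial-size circuits, and bounds on its advantage are required for all sufficiently large $n$. Security in this sense implies security against probabilistic polynomial-time algorithms.

\subsection{Local pseudorandom generators}

A \emph{$k$-hyperedge} is an ordered tuple of $k$ distinct elements of $[n]$, which we call vertices. Let $\Rand_{k,n}^m$ be the distribution of $m$ independent pairs $(S,b)$, where $S$ is a uniform $k$-hyperedge and the label $b$ is an independent uniform bit. For a predicate $P:\bits^K\to\bits$ and $\bx\in\bits^n$, let $\Loc_{P,n}^m(\bx)$ be the distribution of $m$ independent pairs $(S,P(\bx_S))$, where $S$ is a uniform $K$-hyperedge.

A \emph{$K$-local ensemble} with $m=m(n)$ outputs is a polynomial-time samplable distribution over functions $f:\bits^n\to\bits^m$, in which each output bit is given by a $K$-hyperedge and a truth table. It is an \emph{$\varepsilon$-PRG} if no efficient adversary distinguishes $(f,f(\bx))$ from $(f,\by)$ with advantage more than $\varepsilon$, where $\bx$ and $\by$ are uniform. \emph{Goldreich's generator} $\cf_{P,n,m}$ is the ensemble in which the hyperedges are uniform and independent, and every truth table is $P$. Thus it is an $\varepsilon$-PRG when $\Loc_{P,n}^m(\bx)$, for a uniform $\bx$, cannot be distinguished from $\Rand_{K,n}^m$ with advantage more than $\varepsilon$.

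The following is Assumption~2.1 of \citet{DV21}. In this paper it is a conclusion.

\begin{assumption}
\label{ass:DV}
Each constant $s>1$ admits a predicate $P$ of constant arity for which $\cf_{P,n,n^s}$ is a $\frac13$-PRG.
\end{assumption}

\subsection{Sparse LPN}

Let $\LPN_{k,n}^m(\bx,\eta)$ be the distribution of $m$ independent pairs
\[
\Big(S,\ e\oplus\bigoplus_{i\in S}x_i\Big)~,
\]
where $S$ is a uniform $k$-hyperedge and $e$ is an independent bit that equals $1$ with probability $\eta$. We call these pairs \emph{equations}.

A \emph{low noise rate} is a rational-valued function $\eta(n)$, computable in time polynomial in $n$, such that $\eta(n)\le n^{-\delta}$ for some constant $\delta>0$. Rationality is only a convenience: rounding a rate such as $n^{-0.2}$ to $n$ binary digits has an exponentially small effect on polynomially many equations.

We say that \emph{$(k,s,\eta)$-sparse LPN is hard} if no efficient adversary distinguishes $\LPN_{k,n}^{n^s}(\bx,\eta)$, for a uniform $\bx$, from $\Rand_{k,n}^{n^s}$ with advantage more than $\frac13$. We say that it is \emph{search-hard} if every efficient adversary recovers $\bx$ with probability $o(1)$.

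\begin{assumption}
\label{ass:one}
There are constants $k\ge3$ and $s>1$, and a low noise rate $\eta$, such that $(k,s,\eta)$-sparse LPN is hard.
\end{assumption}

\begin{assumption}
\label{ass:all}
For every constant $s>1$ there are a constant $k\ge3$ and a low noise rate $\eta$ such that $(k,s,\eta)$-sparse LPN is hard.
\end{assumption}

Both assumptions only rule out a constant advantage, and in the second one the exponent $\delta$ may tend to $0$ as $s$ grows. No polynomial-time algorithm is known for $\eta=n^{-\delta}$ when $s<k/2$ and $\delta<1/2$. See \citet{FPV15} and \citet{CSZ25} for algorithms, and \citet{BSV19} and \citet{BRT25} for search-to-decision reductions. The parameters $k=3$, $s=1.4$, $\delta=0.2$ are essentially those of \citet{ABW10}, who use the search problem.

\subsection{PAC learning}

We use the definitions of \citet{DV21}. A learner receives independent labeled examples and should output, with high probability, a hypothesis of small error. The error is measured by the 0-1 loss for Boolean classes and by the square loss for neural networks. Learning is improper, that is, any efficiently evaluable hypothesis is allowed. It is distribution-free unless a distribution is named. A $\gamma$-weak learner only has to reach error $\frac12-\gamma$.

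\section{Results}
\label{sec:results}

\subsection{The reduction}

Our main theorem is unconditional (see Appendix~\ref{app:main} for the proof).

\begin{theorem}
\label{thm:main}
For all integers $k\ge3$ and $r\ge1$ there are a balanced predicate $P:\bits^K\to\bits$, an integer $C$, a constant $\eta_0>0$ and a probabilistic polynomial-time algorithm $\red$ with the following property. Let $n\ge C$ and $m\ge1$, let $\eta\in[0,\eta_0]$ be rational, and set
\[
\Delta=C\left(m\,\eta^{r+1}+n\,e^{-m/n}\right)~.
\]
Given $n$, $\eta$ and $Cm$ labeled $k$-hyperedges, $\red$ outputs $m$ labeled $K$-hyperedges, and:
\begin{enumerate}
\item For every $\bx\in\bits^n$, if the input is drawn from $\LPN_{k,n}^{Cm}(\bx,\eta)$, then the output is $\Delta$-close to $\Loc_{P,n}^m(\bx)$.
\item If the input is drawn from $\Rand_{k,n}^{Cm}$, then the output is $\Delta$-close to $\Rand_{K,n}^m$.
\end{enumerate}
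The predicate $P$ is a function of the parities of disjoint groups of $2(k-1)$ coordinates.
\end{theorem}

If $m=n^s$ with $s>1$ and $\eta\le n^{-\delta}$, then a large enough constant $r$ makes $\Delta$ smaller than any given inverse polynomial.

\subsection{Goldreich's generator}

The reduction transfers hardness with an arbitrarily small loss in the exponent of the stretch (see Appendix~\ref{app:goldreich}).

\begin{theorem}
\label{thm:goldreich}
Suppose that $(k,s',\eta)$-sparse LPN is hard, where $k\ge3$ and $\eta$ is a low noise rate. Then for all constants $1<s<s'$ and $0<a<\frac{s'-s}{2}$ there is a predicate $P$ of constant arity such that $\cf_{P,n,n^s}$ is an $n^{-a}$-PRG. In particular, Assumption~\ref{ass:all} implies Assumption~\ref{ass:DV}.
\end{theorem}

Since the secret is preserved, there is also a search version (see Appendix~\ref{app:oneway}).

\begin{theorem}
\label{thm:oneway}
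Suppose that $(k,s',\eta)$-sparse LPN is search-hard, where $k\ge3$ and $\eta$ is a low noise rate. Then for every constant $1<s<s'$ there is a predicate $P$ of constant arity such that every efficient adversary, given $f\sim\cf_{P,n,n^s}$ and $f(\bx)$ for a uniform $\bx$, finds a preimage of $f(\bx)$ with probability $o(1)$.
\end{theorem}

\subsection{Polynomial stretch with negligible advantage}

A random hypergraph contains a repeated hyperedge with inverse-polynomial probability, so the advantage in Theorem~\ref{thm:goldreich} cannot be made negligible. Combining that theorem with the amplification of \citet{AK19} gives a generator that does have negligible advantage (see Appendix~\ref{app:strong}).

\begin{theorem}
\label{thm:strong}
Under Assumption~\ref{ass:one}, for every constant $s>1$ there is an $O(1)$-local ensemble with $n^s$ outputs against which every efficient adversary has advantage $n^{-\omega(1)}$.
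\end{theorem}

\subsection{Hardness of learning}

\citet[Section~3]{DV21} prove each of the statements below under Assumption~\ref{ass:DV}. Hence they follow from Theorem~\ref{thm:goldreich}.

\begin{corollary}
\label{cor:learning}
Let $q(n)=\omega(1)$ and let $\epsilon,\gamma,c>0$ be constants. Under Assumption~\ref{ass:all}, none of the following tasks has an efficient algorithm.
\begin{enumerate}
\item Learning $q(n)$-term DNF formulas, intersections of $q(n)$ halfspaces, depth-$2$ ReLU networks with $q(n)$ hidden neurons, $q(n)$-sparse polynomial threshold functions, or $q(n)$-sparse $GF(2)$ polynomials, over $\bits^n$.
\item Learning $n^\epsilon$-term DNF formulas, intersections of $n^\epsilon$ halfspaces, or depth-$2$ ReLU networks with $n^\epsilon$ hidden neurons, under a certain biased product distribution on $\bits^n$.
\item $\gamma$-weakly learning depth-$3$ Boolean circuits of size $n^\epsilon$, or $n^{-c}$-weakly learning deterministic automata with $n^\epsilon$ states, under the uniform distribution on $\bits^n$.
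\item Learning depth-$3$ ReLU networks with $n^\epsilon$ hidden neurons, under the uniform distribution on $\bits^n$ or under the standard Gaussian distribution.
\item Agnostically learning conjunctions, halfspaces or parities.
\end{enumerate}
\end{corollary}

For DNF formulas and intersections of halfspaces, a single hard instance of sparse LPN is enough, for example noisy $3$-XOR with $n^{1.01}$ equations (see Appendix~\ref{app:dnf}).

\begin{corollary}
\label{cor:dnf}
Let $q(n)=\omega(1)$. Under Assumption~\ref{ass:one}, neither $q(n)$-term DNF formulas nor intersections of $q(n)$ halfspaces over $\bits^n$ are efficiently learnable.
\end{corollary}

\section{Our technique}
\label{sec:technique}

\subsection{The obstacle}

Our predicate splits its input into $D$ groups, computes their parities $\bY=(Y_1,\ldots,Y_D)$, and outputs $g(\bY)$. The obvious reduction reads each $Y_c$ off noisy equations and applies $g$ to the results. Since $g$ is not constant and $D=O(1)$, with constant probability a single error changes the value of $g$. So each label is wrong with probability $\Omega(\eta)$. We cannot take $\eta=o(1/n)$, since then Gaussian elimination breaks sparse LPN. Hence polynomially many of the $n^s$ labels are wrong, and an attack on the noiseless generator need not tolerate this.

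We therefore need to produce every input of $g$, including the inputs on its boundary, in such a way that any $r$ errors leave the label correct.

\subsection{Guessing instead of measuring}

There are many more equations than unknowns, so we can ask for a fresh equation whose first vertex is prescribed. Two such equations, with first vertices $v$ and $v'$, supply $2(k-1)$ new vertices. We use these vertices as a group $c$. The sum of the two labels is a noisy value of
\[
Y_c\oplus x_v\oplus x_{v'}~.
\]
If $v=v'$, this is a noisy measurement of $Y_c$.

Groups to which $g$ is sensitive are not measured at all. We choose their vertices ourselves, split them into $k-1$ pairs $(v,v')$, and \emph{guess} each parity $x_v\oplus x_{v'}$. A correct guess carries no noise. To deal with wrong guesses, we wire each pair to several measured groups, by using $v$ and $v'$ as the first vertices of their equations. If the guess is wrong, then we are also wrong about all the groups that are wired to the pair. We choose the wiring so that these further mistakes move $\bY$ deep into the region where $g$ takes the intended value. Thus the label is correct whether or not the guesses are.

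\subsection{A function for which guessing works}

Consider first a clause $Y_1\vee\cdots\vee Y_w$, and an intended input with a single true literal. We guess the group of this literal, and wire each of its pairs to $r+1$ false literals. If all guesses are right, the literal is true regardless of the noise. If some guess is wrong, then $r+1$ other literals become true, and $r$ errors cannot undo all of them. In both cases the clause is satisfied. Treating the clauses separately, we can produce any satisfying assignment of a read-once CNF formula, the dual of the tribes function of \citet{BL85}.

The same idea produces the falsifying assignments. If the intended input has only a few false clauses, we guess all the groups of one of them. Each of its pairs is wired to the true literals of $r+1$ other clauses. Right guesses leave the chosen clause false, and a wrong guess makes $r+1$ other clauses false.

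\subsection{Getting the distribution right}

Each attempt to produce a boundary input also puts probability mass on interior inputs. We show that if the clauses are wide, and their number is much larger still, then this mass can be spread so thinly that no interior input gets more than its share. The missing mass is supplied by plain measurements. This expresses the uniform distribution exactly as a mixture of our sampling procedures, when there is no noise. The procedures span all functions on $\bits^D$ and have positive weights, so the weights can be adjusted to keep the mixture exactly uniform for small positive noise. Rejection sampling then gives a uniformly distributed hyperedge, for every secret.

Finally, the CNF formula is very biased. Any non-constant function of several such formulas, on disjoint variables, can be sampled in the same way. An elementary number-theoretic argument finds one that is exactly balanced.

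\begin{thebibliography}{99}
\small

\bibitem[Alekhnovich(2003)]{Ale03}
M.~Alekhnovich. More on average case vs approximation complexity. In \emph{FOCS}, 2003.

\bibitem[Applebaum(2013)]{App13}
B.~Applebaum. Pseudorandom generators with long stretch and low locality from random local one-way functions. \emph{SIAM Journal on Computing}, 42(5), 2013.

\bibitem[Applebaum and Kachlon(2019)]{AK19}
B.~Applebaum and E.~Kachlon. Sampling graphs without forbidden subgraphs and unbalanced expanders with negligible error. In \emph{FOCS}, 2019. Full version: ECCC TR19-011.

\bibitem[Applebaum and Lovett(2016)]{AL16}
B.~Applebaum and S.~Lovett. Algebraic attacks against random local functions and their countermeasures. In \emph{STOC}, 2016.

\bibitem[Applebaum et~al.(2006)]{AIK06}
B.~Applebaum, Y.~Ishai, and E.~Kushilevitz. Cryptography in $\NC^0$. \emph{SIAM Journal on Computing}, 36(4), 2006.

\bibitem[Applebaum et~al.(2008)]{AIK08}
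B.~Applebaum, Y.~Ishai, and E.~Kushilevitz. On pseudorandom generators with linear stretch in $\NC^0$. \emph{Computational Complexity}, 17(1), 2008.

\bibitem[Applebaum et~al.(2010)]{ABW10}
B.~Applebaum, B.~Barak, and A.~Wigderson. Public-key cryptography from different assumptions. In \emph{STOC}, 2010.

\bibitem[Applebaum et~al.(2025)]{ABCM25}
B.~Applebaum, D.~Bui, G.~Couteau, and N.~Melissaris. Structured-seed local pseudorandom generators and their applications. In \emph{APPROX/RANDOM}, 2025.

\bibitem[Banerjee et~al.(2012)]{BPR12}
A.~Banerjee, C.~Peikert, and A.~Rosen. Pseudorandom functions and lattices. In \emph{EUROCRYPT}, 2012.

\bibitem[Ben-Or and Linial(1985)]{BL85}
M.~Ben-Or and N.~Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In \emph{FOCS}, 1985.

\bibitem[B{\l}asiok et~al.(2026)]{BLRS26}
J.~B{\l}asiok, P.~Lou, A.~Rosen, and M.~Sudan. Expanders meet Reed--Muller: Easy instances of noisy $k$-XOR. arXiv:2604.04188, 2026.

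\bibitem[Bogdanov et~al.(2016)]{BGMRR16}
A.~Bogdanov, S.~Guo, D.~Masny, S.~Richelson, and A.~Rosen. On the hardness of learning with rounding over small modulus. In \emph{TCC}, 2016.

\bibitem[Bogdanov et~al.(2019)]{BSV19}
A.~Bogdanov, M.~Sabin, and P.~N. Vasudevan. XOR codes and sparse learning parity with noise. In \emph{SODA}, 2019.

\bibitem[Bogdanov et~al.(2025)]{BRT25}
A.~Bogdanov, A.~Rosen, and K.~Z. Tan. Sample efficient search to decision for $k$LIN. In \emph{CRYPTO}, 2025.

\bibitem[Bresler and Harbuzova(2026)]{BH26}
G.~Bresler and A.~Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016, 2026.

\bibitem[Chen et~al.(2025)]{CSZ25}
X.~Chen, W.~Shu, and Z.~Zhou. Algorithms for sparse LPN and LSPN against low-noise. In \emph{COLT}, 2025.

\bibitem[Corrigan-Gibbs et~al.(2025)]{CHKV25}
H.~Corrigan-Gibbs, A.~Henzinger, Y.~Kalai, and V.~Vaikuntanathan. Somewhat homomorphic encryption from linear homomorphism and sparse LPN. In \emph{EUROCRYPT}, 2025.

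\bibitem[Cryan and Miltersen(2001)]{CM01}
M.~Cryan and P.~B. Miltersen. On pseudorandom generators in $\NC^0$. In \emph{MFCS}, 2001.

\bibitem[Daniely and Vardi(2021)]{DV21}
A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.

\bibitem[Dao et~al.(2023)]{DIJL23}
Q.~Dao, Y.~Ishai, A.~Jain, and H.~Lin. Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. In \emph{CRYPTO}, 2023.

\bibitem[Ding et~al.(2026)]{DJK26}
Y.~Ding, A.~Jain, and I.~Komargodski. Logarithmic-depth pseudorandom functions from well-founded code-based assumptions. Cryptology ePrint Archive, Paper 2026/261, 2026.

\bibitem[Feldman et~al.(2015)]{FPV15}
V.~Feldman, W.~Perkins, and S.~Vempala. On the complexity of random satisfiability problems with planted solutions. In \emph{STOC}, 2015.

\bibitem[Goldreich(2000)]{Gol00}
O.~Goldreich. Candidate one-way functions based on expander graphs. Cryptology ePrint Archive, Paper 2000/063, 2000.

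\bibitem[Hair and Sahai(2026)]{HS26}
I.~M. Hair and A.~Sahai. Expanding codes with polynomial stretch. arXiv:2604.10479, 2026.

\bibitem[Ishai et~al.(2008)]{IKOS08}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Cryptography with constant computational overhead. In \emph{STOC}, 2008.

\bibitem[Jain et~al.(2021)]{JLS21}
A.~Jain, H.~Lin, and A.~Sahai. Indistinguishability obfuscation from well-founded assumptions. In \emph{STOC}, 2021.

\bibitem[Mossel et~al.(2006)]{MST06}
E.~Mossel, A.~Shpilka, and L.~Trevisan. On $\varepsilon$-biased generators in $\NC^0$. \emph{Random Structures and Algorithms}, 29(1), 2006.

\bibitem[Ragavan et~al.(2024)]{RVV24}
S.~Ragavan, N.~Vafa, and V.~Vaikuntanathan. Indistinguishability obfuscation from bilinear maps and LPN variants. In \emph{TCC}, 2024.

\bibitem[Tiegel(2024)]{Tie24}
S.~Tiegel. Improved hardness results for learning intersections of halfspaces. In \emph{COLT}, 2024.

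\bibitem[Vardi(2026)]{Var26}
G.~Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix $k\ge3$ and $r\ge1$, and let $M=k-1$. We first construct the predicate, by an argument that does not involve $n$. Then we describe and analyze the reduction.

\subsubsection{Templates}

A template records an intended input, the set of guessed groups, and the wiring.

\begin{definition}
A \emph{template} on $\bits^D$ is a triple $\tau=(\by,Z,\phi)$, where $\by\in\bits^D$, $Z\subseteq[D]$, and
\[
\phi:[D]\setminus Z\to (Z\times[M])\cup\{\bot\}~.
\]
The elements of $Z\times[M]$ are the \emph{pairs} of $\tau$. For $\bd\in\bits^{Z\times[M]}$ we set $d_\bot=0$ and define $\tau(\bd)\in\bits^D$ by
\[
\tau(\bd)_c=
\begin{cases}
y_c\oplus\bigoplus_{j\in[M]}d_{c,j} & c\in Z~,\\
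y_c\oplus d_{\phi(c)} & c\notin Z~.
\end{cases}
\]
For $\theta\in[0,1]$, let $\mu_\tau^\theta$ be the distribution of $\tau(\bd)\oplus\be$. Here $\bd$ is uniform, $\be$ vanishes on $Z$, and each other coordinate of $\be$ equals $1$ independently with probability $\theta$.
\end{definition}

In the reduction, $\bd$ will indicate the wrong guesses. Note that $\tau(\zero)=\by$. If $Z=\emptyset$, then $\mu^0_\tau$ is the point mass at $\by$, and we call $\tau$ the \emph{trivial template} at $\by$.

\begin{definition}
A template $\tau=(\by,Z,\phi)$ is \emph{safe} for $A\subseteq\bits^D$ if $\tau(\bd)\oplus\be\in A$ for every $\bd$ and every $\be$ that vanishes on $Z$ and has $|\be|\le r$. A nonempty set $A$ is \emph{tileable} if there is a finite family of templates, all safe for $A$, such that:
\begin{enumerate}
\item[(T1)] $\ind_A$ is a linear combination of their distributions $\mu_\tau^0$ in which every coefficient is strictly positive.
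\item[(T2)] These distributions span the space of real functions supported on $A$.
\end{enumerate}
A function $g:\bits^D\to\bits$ is \emph{tileable} if both $g^{-1}(0)$ and $g^{-1}(1)$ are tileable.
\end{definition}

If $\tau$ is safe for $A$, then leaving $A$ requires $|\be|\ge r+1$, and so
\begin{equation}
\label{eq:safe}
\mu_\tau^\theta\left(\bits^D\setminus A\right)\le\binom{D}{r+1}\theta^{r+1}~.
\end{equation}

\begin{lemma}
\label{lem:closure}
Cartesian products and disjoint unions of tileable sets are tileable. Hence, if $g_1,\ldots,g_t$ are tileable functions on disjoint sets of variables and $h:\bits^t\to\bits$ is not constant, then $h(g_1,\ldots,g_t)$ is tileable.
\end{lemma}
\begin{proof}
Let $\tau$ be safe for $A$ and $\tau'$ be safe for $A'$. Placing them side by side gives a template whose distribution at $\theta=0$ is $\mu_\tau^0\otimes\mu_{\tau'}^0$. It is safe for $A\times A'$, since an error vector of weight at most $r$ has weight at most $r$ on each side. Take all such templates, with $\tau$ and $\tau'$ ranging over the two families. Then (T1) follows by multiplying the two expansions, and (T2) holds because tensor products of spanning sets span the tensor product.

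For a disjoint union take the union of the two families. Finally, each preimage of $h(g_1,\ldots,g_t)$ is a nonempty disjoint union of sets of the form $g_1^{-1}(b_1)\times\cdots\times g_t^{-1}(b_t)$.
\end{proof}

The next lemma is the main step.

\begin{lemma}
\label{lem:or}
Let $w\ge1$ and let $E\subseteq\bits^w$ be nonempty. For every sufficiently large $L$, the set
\[
A=\left\{\by\in(\bits^w)^L:\ \text{at least one of the $L$ blocks of $\by$ belongs to $E$}\right\}
\]
is tileable.
\end{lemma}
\begin{proof}
Fix $\bu^*\in E$. Let $J=wM$ and $G=r+J(r+1)$, and assume that $L\ge2G$. A block is \emph{good} if it belongs to $E$, and \emph{bad} otherwise. A point of $A$ is \emph{deep} if it has at least $r+1$ good blocks, and \emph{shallow} otherwise. Changing at most $r$ coordinates of a deep point leaves it in $A$. Hence the trivial template at a deep point is safe for $A$.

Let $\by$ be shallow. Let $a(\by)$ be the position of its first good block, and let $Z$ consist of the $w$ coordinates of this block, so that there are $J$ pairs. The point $\by$ has at least $L-r\ge L/2\ge G$ bad blocks. Let $\sigma$ be an injective map from $(Z\times[M])\times[r+1]$ to the positions of these bad blocks. We define a template $\tau_{\by,\sigma}=(\by,Z,\phi)$ as follows. For every pair $p$ and every $t\in[r+1]$, set $\phi(c)=p$ for the coordinates $c$ of block $\sigma(p,t)$ at which this block of $\by$ differs from $\bu^*$. For all other $c\notin Z$ set $\phi(c)=\bot$.

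Thus $\tau_{\by,\sigma}(\bd)$ is obtained from $\by$ by changing block $a(\by)$ in some way, and replacing by $\bu^*$ every block $\sigma(p,t)$ with $d_p=1$. This template is safe for $A$. Indeed, if $\bd=\zero$, then block $a(\by)$ is unchanged, and it stays good because $\be$ vanishes on $Z$. If $\bd\ne\zero$, then $\tau_{\by,\sigma}(\bd)$ has at least $r+1$ blocks equal to $\bu^*$, so it is deep.

Our family consists of the trivial templates at the deep points and of all the templates $\tau_{\by,\sigma}$. Condition (T2) holds, since $2^J\mu^0_{\tau_{\by,\sigma}}$ is the point mass at $\by$ plus a sum of point masses at deep points.

For (T1), average over a uniform $\sigma$ and sum over the shallow points:
\begin{equation}
\label{eq:spill}
\sum_{\by\text{ shallow}}\mathbb{E}_\sigma\left[2^J\mu^0_{\tau_{\by,\sigma}}\right]=\ind_{\text{shallow}}+\rho~,
\qquad
\rho(\by')=\sum_{\by\text{ shallow}}\ \sum_{\bd\ne\zero}\ \Pr_\sigma\left[\tau_{\by,\sigma}(\bd)=\by'\right]~.
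\end{equation}
The function $\rho$ is supported on deep points. It suffices to show that $\rho<1$ everywhere. Then adding to~\eqref{eq:spill} the point mass at each deep $\by'$, with coefficient $1-\rho(\by')$, gives $\ind_A$.

Fix $\by'$ with $\rho(\by')>0$, and suppose that $\tau_{\by,\sigma}(\bd)=\by'$. Every good block of $\by'$ is either at the position of a good block of $\by$ or in the image of $\sigma$. So $\by'$ has at most $G$ good blocks. Moreover, $\by$ agrees with $\by'$ outside block $a(\by)$ and the good blocks of $\by'$. Therefore at most $L\cdot2^{w(G+1)}$ points $\by$ contribute to $\rho(\by')$.

Now fix such a point $\by$, a vector $\bd\ne\zero$, and a pair $p$ with $d_p=1$. For $\tau_{\by,\sigma}(\bd)=\by'$ to hold, both $\sigma(p,1)$ and $\sigma(p,2)$ must be positions of good blocks of $\by'$. These are two distinct uniform positions among the $L'\ge L/2\ge G$ bad blocks of $\by$. The probability of this event is thus at most $\frac{G(G-1)}{L'(L'-1)}\le\frac{4G^2}{L^2}$. Altogether,
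\[
\rho(\by')\le L\cdot2^{w(G+1)}\cdot2^J\cdot\frac{4G^2}{L^2}~.
\]
Since $J$ and $G$ do not depend on $L$, this is less than $1$ for every sufficiently large $L$.
\end{proof}

\begin{lemma}
\label{lem:cnf}
Let $g_{w,L}(\by)=\bigwedge_{i\in[L]}\bigvee_{j\in[w]}y_{i,j}$. For every sufficiently large $w$, and every $L$ that is sufficiently large in terms of $w$, the function $g_{w,L}$ is tileable.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:or} to $w$ blocks of one bit each, with $E=\{1\}$. It shows that $\bits^w\setminus\{\zero\}$ is tileable for large $w$. By Lemma~\ref{lem:closure}, so is its $L$-th power $g_{w,L}^{-1}(1)$. The set $g_{w,L}^{-1}(0)$ is tileable for large $L$ by Lemma~\ref{lem:or} with $E=\{\zero\}\subseteq\bits^w$.
\end{proof}

\subsubsection{A balanced tileable function}

\begin{lemma}
\label{lem:digits}
Let $1\le a<b$ be coprime integers and let $B>0$. For $H\subseteq\bits^t$ let $W(H)=\sum_{\bu\in H}a^{|\bu|}b^{t-|\bu|}$. If $t$ is sufficiently large, then for every integer $v$ with $\left|v-\frac{(a+b)^t}{2ab}\right|\le B$ there is a set $H$ with $W(H)=abv$.
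\end{lemma}
\begin{proof}
For $1\le i\le t-1$ let $\beta_i=a^{i-1}b^{t-1-i}$. It suffices to write $v=\sum_i n_i\beta_i$ with integers $0\le n_i\le\binom ti$, since then we can put into $H$ exactly $n_i$ vectors of weight $i$. We have
\[
\sum_{i=1}^{t-1}\binom ti\beta_i=\frac{(a+b)^t-a^t-b^t}{ab}
\qquad\text{and}\qquad
\sum_{i=1}^{t-1}\beta_i\le\frac{b^{t-1}}{b-a}\le b^{t-1}~.
\]
Let $R=v-\sum_i\left\lfloor\frac12\binom ti\right\rfloor\beta_i$. For large $t$,
\[
|R|\le B+\frac{a^t+b^t}{2ab}+\frac12\sum_i\beta_i\le B+\frac32b^{t-1}\le2b^{t-1}~.
\]

Choose $c_{t-1},c_{t-2},\ldots,c_2\in\{0,\ldots,b-1\}$, in this order, so that $R-\sum_{j\ge i}c_j\beta_j$ is divisible by $b^{t-i}$. This is possible because the previous remainder is divisible by $b^{t-1-i}$, and $\beta_i/b^{t-1-i}=a^{i-1}$ is invertible modulo $b$. The last remainder is divisible by $b^{t-2}=\beta_1$. So it equals $c_1\beta_1$ for an integer $c_1$ with
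\[
|c_1|\le\frac{2b^{t-1}+b\cdot b^{t-1}}{b^{t-2}}\le3b^2~.
\]
Set $n_i=\left\lfloor\frac12\binom ti\right\rfloor+c_i$. Then $v=\sum_in_i\beta_i$. Since $\binom ti\ge t$ and $|c_i|\le3b^2$, we have $0\le n_i\le\binom ti$ once $t\ge6b^2$.
\end{proof}

\begin{lemma}
\label{lem:balanced}
There is a balanced tileable function.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cnf}, fix a tileable function $f=g_{w,L}$, with $L$ so large that $f$ equals $1$ on less than half of its inputs. It has $a=(2^w-1)^L$ ones and $b=2^{wL}-a$ zeros. The integers $a<b$ are odd and their sum is a power of $2$, so they are coprime.

Let $\lambda$ be the multiplicative order of $2$ modulo $ab$. Fix a second tileable function $f'=g_{w',L'}$ with $w'\equiv L'\equiv1\pmod\lambda$. Its numbers of ones and zeros, $a'=(2^{w'}-1)^{L'}$ and $b'=2^{w'L'}-a'$, are again odd and coprime. Modulo $ab$ we have $2^{w'}\equiv2^{w'L'}\equiv2$, and hence $a'\equiv b'\equiv1$. As $b'-a'$ is even and $ab$ is odd, $2ab$ divides $b'-a'$.

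Let $t$ be large and let $Q=(a+b)^t$. Consider the line
\begin{equation}
\label{eq:line}
b'v_0-a'v_1=Q\cdot\frac{b'-a'}{2ab}~.
\end{equation}
The right-hand side is an integer and $\gcd(a',b')=1$, so the line contains integer points, spaced by the vector $(a',b')$. It also contains the real point $v_0=v_1=\frac{Q}{2ab}$. Hence it has an integer point with $|v_i-\frac{Q}{2ab}|\le a'+b'$ for $i=0,1$. By Lemma~\ref{lem:digits}, there are $H_0,H_1\subseteq\bits^t$ with $W(H_i)=abv_i$.

Take one copy of $f'$ and $t$ copies of $f$, on disjoint variables, and let $\bu\in\bits^t$ be the vector of values of the copies of $f$. Let $g=1$ if either $f'=0$ and $\bu\in H_0$, or $f'=1$ and $\bu\notin H_1$. Let $g=0$ otherwise. By~\eqref{eq:line}, the number of ones of $g$ is
\[
b'W(H_0)+a'\left(Q-W(H_1)\right)=a'Q+\frac{(b'-a')Q}{2}=\frac{(a'+b')Q}{2}~,
\]
which is half the number of inputs. So $g$ is balanced, and it is tileable by Lemma~\ref{lem:closure}.
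\end{proof}

From now on, fix a balanced tileable function $g:\bits^D\to\bits$.

\begin{lemma}
\label{lem:mixture}
There are templates $\tau_1,\ldots,\tau_I$, bits $\ell_1,\ldots,\ell_I$ and a constant $\theta_0\in(0,1)$ such that $\tau_i$ is safe for $g^{-1}(\ell_i)$, and the following holds. For every $\theta\in[0,\theta_0]$ there is a probability vector $\nu=\nu(\theta)$ with
\begin{equation}
\label{eq:mixture}
\sum_{i\in[I]}\nu_i\,\mu_{\tau_i}^\theta(\bY)=2^{-D}\qquad\text{for every }\bY\in\bits^D~.
\end{equation}
Each $\nu_i(\theta)$ is a fixed rational function of $\theta$ with rational coefficients.
\end{lemma}
\begin{proof}
Take the templates of the two families for $g^{-1}(0)$ and $g^{-1}(1)$, and let $\ell_i$ indicate the family of $\tau_i$. By (T1), the linear system~\eqref{eq:mixture} has a strictly positive solution at $\theta=0$. The system has rational coefficients, so it has a strictly positive rational solution $\nu(0)$. By (T2), the vectors $\mu_{\tau_i}^0$ span all real functions on $\bits^D$. Reorder them so that the first $2^D$ form a basis.

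For $i>2^D$ set $\nu_i(\theta)=\nu_i(0)$. Then~\eqref{eq:mixture} is a square linear system in the remaining unknowns. Its coefficients are polynomials in $\theta$ over the rationals, and its matrix is invertible at $\theta=0$. By Cramer's rule, its solution near $0$ is given by rational functions that are continuous at $0$. They are therefore positive on some interval $[0,\theta_0]$. Summing~\eqref{eq:mixture} over $\bY$ gives $\sum_i\nu_i(\theta)=1$.
\end{proof}

\subsubsection{The predicate and a single trial}

Let $K=2MD$, and index the coordinates of $\bu\in\bits^K$ by $(c,j,t)\in[D]\times[M]\times\{1,2\}$. The $2M$ coordinates with first index $c$ form the $c$-th \emph{group}. Define
\[
Y_c(\bu)=\bigoplus_{j,t}u_{c,j,t}~,\qquad P(\bu)=g\left(Y_1(\bu),\ldots,Y_D(\bu)\right)~.
\]
The predicate $P$ is balanced, since $g$ is. Let $\eta_0=\theta_0/2$. Given $\eta\le\eta_0$, let $\theta=2\eta(1-\eta)\le\theta_0$, which is the noise rate of the sum of two equations, and let $\nu=\nu(\theta)$.

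The \emph{head} of a $k$-hyperedge is its first vertex, and its \emph{tail} is the tuple of the other $M$ vertices. Suppose for now that we have an oracle which, given a vertex $v$, returns a fresh labeled hyperedge from the input distribution, conditioned on having head $v$. A \emph{trial} consists of the following steps.

\begin{enumerate}
\item Draw $i\sim\nu$, and write $\tau_i=(\by,Z,\phi)$.
\item Draw a uniform tuple of $K+D$ distinct vertices. Name them $v_{c,j,t}$, for $(c,j,t)\in[D]\times[M]\times\{1,2\}$, and $v_c$, for $c\in[D]$.
\item For each $c\in[D]$ call the oracle twice. If $c\notin Z$ and $\phi(c)=(c',j)$, use the heads $v_{c',j,1}$ and $v_{c',j,2}$. Otherwise use the head $v_c$ in both calls. Let $T_c$ be the concatenation of the two tails, and let $o_c$ be the XOR of the two labels.
\item Reject unless the $K+D$ vertices of Step~2 and the $K$ vertices of $T_1,\ldots,T_D$ are all distinct.
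\item Let $S$ be the $K$-hyperedge whose $c$-th group is $(v_{c,j,t})_{j,t}$ if $c\in Z$, and $T_c$ if $c\notin Z$.
\item Draw a uniform guess $\gamma_p\in\bits$ for each pair $p\in Z\times[M]$, and set $\gamma_\bot=0$. Accept and output $(S,\ell_i)$ if
\[
\bigoplus_{j\in[M]}\gamma_{c,j}=y_c\ \text{ for all }c\in Z
\qquad\text{and}\qquad
o_c\oplus\gamma_{\phi(c)}=y_c\ \text{ for all }c\notin Z~.
\]
Otherwise reject.
\end{enumerate}

Some of the vertices and oracle answers are not used in Steps~5 and~6. They are drawn so that the probability of passing Step~4 does not depend on the template.

\begin{lemma}
\label{lem:trial}
Let $n$ be sufficiently large, and let $\xi=2^D\binom{D}{r+1}(2\eta)^{r+1}$.
\begin{enumerate}
\item Suppose that the oracle returns equations with secret $\bx$ and noise rate $\eta$. Then a trial accepts with probability at least $2^{-D-1}$, and given acceptance its output is $\xi$-close to $\Loc^1_{P,n}(\bx)$.
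\item Suppose that the oracle returns uniform labels. Then a trial accepts with probability at least $2^{-D-1}$, and given acceptance its output is $\xi$-close to $\Rand^1_{K,n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $(n)_j=n(n-1)\cdots(n-j+1)$. Fix the outcomes of Steps~1 and~2. Each of the $2D$ tails is uniform among the $(n-1)_M$ tuples that avoid its head, and all heads were drawn in Step~2. So there are $(n-K-D)_K$ outcomes of the tails that pass Step~4, and each has probability $((n-1)_M)^{-2D}$. The probability of passing is thus independent of Steps~1 and~2, and it is at least $\frac12$ for large $n$.

We condition on passing Step~4. Then $i$ still has distribution $\nu$, and the $2K+D$ vertices form a uniform tuple of distinct vertices, independent of $i$. Hence $S$ is a uniform $K$-hyperedge, independent of $i$. The conditioning involves only vertices, so it does not affect the noise bits or the uniform labels.

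\emph{Part 1.} Fix $i$ and $S$, and let $\bu=\bx_S$. Let $z_{c,j}=u_{c,j,1}\oplus u_{c,j,2}$ and $z_\bot=0$, and let $Y_c=Y_c(\bu)=\bigoplus_jz_{c,j}$. For $c\notin Z$, the two tails contribute $Y_c$ to $o_c$, and the two heads contribute $z_{\phi(c)}$. Therefore
\[
o_c=Y_c\oplus z_{\phi(c)}\oplus e_c~,
\]
where the bits $e_c$ are independent and equal $1$ with probability $\theta$. Set $e_c=0$ for $c\in Z$. For each pair $p\in Z\times[M]$ let $d_p=\gamma_p\oplus z_p$. The vector $\bd$ is uniform and independent of $\be$. The conditions of Step~6 now read
\[
Y_c=y_c\oplus\bigoplus_{j}d_{c,j}\ \text{ for }c\in Z~,
\qquad
Y_c=y_c\oplus d_{\phi(c)}\oplus e_c\ \text{ for }c\notin Z~.
\]
That is, the trial accepts exactly when $\bY=\tau_i(\bd)\oplus\be$. Hence
\[
\Pr[\text{accept}\mid i,S]=\mu^\theta_{\tau_i}(\bY)~.
\]
By~\eqref{eq:mixture}, $\Pr[\text{accept}\mid S]=2^{-D}$ for every $S$. This gives the bound on the acceptance probability, and shows that $S$ is exactly uniform given acceptance. Since $P(\bx_S)=g(\bY)$, the bound~\eqref{eq:safe} gives
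\[
\Pr\left[\ell_i\ne P(\bx_S)\mid S,\text{accept}\right]
=2^D\sum_{i:\,\ell_i\ne g(\bY)}\nu_i\,\mu^\theta_{\tau_i}(\bY)
\le2^D\binom{D}{r+1}\theta^{r+1}\le\xi~.
\]

\emph{Part 2.} Given $i$ and $S$, the bits $o_c$ and $\gamma_p$ are uniform and independent. So the $D$ conditions of Step~6 hold with probability exactly $2^{-D}$. Given acceptance, $S$ is therefore uniform, and $i\sim\nu$ is independent of $S$. Since $g$ is balanced, \eqref{eq:mixture} gives $\sum_i\nu_i\,\mu^\theta_{\tau_i}(g^{-1}(1))=\frac12$. By~\eqref{eq:safe}, $\left|\mu^\theta_{\tau_i}(g^{-1}(1))-\ell_i\right|\le\xi$ for every $i$. Hence $\left|\Pr[\ell_i=1]-\frac12\right|\le\xi$.
\end{proof}

\subsubsection{The full reduction}

The algorithm $\red$ sorts its $Cm$ input hyperedges into $n$ lists according to their heads. It runs $N=2^{D+2}m$ trials, and answers an oracle call with head $v$ by the next unused entry in the list of $v$. It outputs the results of the first $m$ accepting trials. If a list runs out, or if fewer than $m$ trials accept, it outputs a fixed sequence. The vector $\nu$ is rational and computable in polynomial time by Lemma~\ref{lem:mixture}, so Step~1 can be implemented with error at most $2^{-m}$. Thus $\red$ runs in polynomial time.

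We compare $\red$ with an ideal process. For every vertex $v$, draw an infinite list of independent labeled hyperedges with head $v$. The ideal process runs infinitely many trials on these lists, sampling $\nu$ exactly, and outputs the results of the first $m$ accepting trials. Its trials are independent, so by Lemma~\ref{lem:trial} its output is $m\xi$-close to the required distribution, in both parts of the theorem.

The input of $\red$ can be generated from the same lists: draw $Cm$ independent uniform heads, and for each take the next entry of its list. Under this coupling, the two outputs agree unless one of the following events occurs.

\begin{itemize}
\item Step~1 is sampled differently in one of the first $N$ trials. This has probability at most $N2^{-m}$.
\item Fewer than $m$ of the first $N$ ideal trials accept. The expected number is at least $2m$, so by the Chernoff bound this has probability at most $e^{-m/4}$.
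\item For some $v$, the first $N$ ideal trials make more calls with head $v$ than there are input hyperedges with head $v$.
\end{itemize}

To bound the last event, let $\kappa=N(K+D)/n\ge3m/n$. The number of trials in which $v$ is drawn in Step~2 is binomial with mean $\kappa$. It exceeds $2\kappa$ with probability at most $e^{-\kappa/3}\le e^{-m/n}$. If it does not, then at most $4D\kappa$ calls have head $v$, since each trial makes $2D$ calls. Take $C\ge2^{D+5}D(K+D)$. Then the number of input hyperedges with head $v$ is binomial with mean $Cm/n\ge8D\kappa$. It is smaller than $4D\kappa$ with probability at most $e^{-D\kappa}\le e^{-m/n}$.

By a union bound over $v$, the output of $\red$ is within distance
\[
m\xi+N2^{-m}+e^{-m/4}+2ne^{-m/n}
\]
of the required distribution. Here $N2^{-m}=O(e^{-m/4})$, and $e^{-m/4}\le e^{-m/n}$ for $n\ge4$. So the distance is at most $C(m\eta^{r+1}+ne^{-m/n})$ for all $n\ge C$, provided that $C$ is a sufficiently large constant depending only on $k$ and $r$. \qed

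\subsection{Proof of Theorem~\ref{thm:goldreich}}
\label{app:goldreich}

We first lower the advantage against sparse LPN, using the standard re-randomization of the secret.

\begin{lemma}
\label{lem:amplify}
Suppose that $(k,s',\eta)$-sparse LPN is hard. Let $\varepsilon=n^{-a'}$ for a constant $a'>0$, and let $m'=m'(n)$ satisfy $m'\lceil20/\varepsilon^2\rceil\le n^{s'}$ for large $n$. Then no efficient adversary distinguishes $\LPN^{m'}_{k,n}(\bx,\eta)$, for a uniform $\bx$, from $\Rand^{m'}_{k,n}$ with advantage more than $\varepsilon$.
\end{lemma}
\begin{proof}
Suppose that $\ca$ has advantage more than $\varepsilon$ for infinitely many $n$. Let $t=\lceil20/\varepsilon^2\rceil$. Given $n^{s'}$ labeled hyperedges, form $t$ disjoint batches of size $m'$. For each batch draw a fresh uniform $\bx'\in\bits^n$, and add $\bigoplus_{i\in S}x'_i$ to the label of each hyperedge $S$ in the batch. If the input consists of equations, then the batches become independent instances with independent uniform secrets. If the labels were uniform, they remain so.

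Run $\ca$ on these $t$ batches, and on $t$ fresh samples of $\Rand^{m'}_{k,n}$. Accept if the two acceptance frequencies differ by more than $\varepsilon/2$. Their difference has variance at most $\frac1{2t}$. By Chebyshev's inequality, it deviates from its mean by $\varepsilon/2$ or more with probability at most $\frac{2}{t\varepsilon^2}\le\frac1{10}$. The mean is $0$ for uniform labels, and has absolute value more than $\varepsilon$ for equations. So the new adversary has advantage at least $\frac45$ for infinitely many $n$, a contradiction.
\end{proof}

Let $\eta\le n^{-\delta}$. Choose $a'$ with $a<a'<\frac{s'-s}{2}$, and an integer $r\ge1$ with $\delta(r+1)>s+a'$. Let $P$, $C$ and $\red$ be given by Theorem~\ref{thm:main}, and let $m=n^s$. For large $n$ we have $\eta\le\eta_0$, and since $s>1$, the distance in that theorem satisfies $\Delta\le n^{-a'}$.

Let $\ca$ be an efficient adversary with advantage $\alpha$ against $\cf_{P,n,m}$. Running $\ca$ on the output of $\red$ distinguishes $\LPN^{Cm}_{k,n}(\bx,\eta)$ from $\Rand^{Cm}_{k,n}$ with advantage at least $\alpha-2\Delta$. Since $s+2a'<s'$, Lemma~\ref{lem:amplify} applies with $m'=Cm$. Hence $\alpha\le3n^{-a'}\le n^{-a}$ for large $n$.

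For the last assertion, given $s>1$, use Assumption~\ref{ass:all} with exponent $s'=s+1$, and take $a=\frac14$. \qed

\subsection{Proof of Theorem~\ref{thm:oneway}}
\label{app:oneway}

An inverter may return any preimage, so we need to check that preimages are essentially unique.

\begin{lemma}
\label{lem:unique}
Let $P:\bits^K\to\bits$ be non-constant and let $n$ be sufficiently large. Suppose that $\frac n3\le|\bx|\le\frac{2n}3$, and that $\bx'$ differs from $\bx$ in $t$ coordinates, where $1\le t\le\frac n2$. Then a uniform $K$-hyperedge $S$ satisfies $P(\bx_S)\ne P(\bx'_S)$ with probability at least $7^{-K}t/n$.
\end{lemma}
\begin{proof}
Let $I_{\alpha\beta}=\{i:x_i=\alpha,\ x'_i=\beta\}$. Suppose first that $I_{00}$ and $I_{11}$ both have size at least $n/6$. Choose $\bu,\bu'$ that differ in a single coordinate $j$ and have $P(\bu)\ne P(\bu')$. One of $I_{01},I_{10}$ has size at least $t/2$. By swapping $\bu$ and $\bu'$ if needed, we may assume that it is $I_{u_ju'_j}$. Then $(\bx_S,\bx'_S)=(\bu,\bu')$ with probability at least $\frac{t}{2n}\cdot7^{-(K-1)}$.

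Otherwise, assume that $|I_{11}|<n/6$; the other case is symmetric. Then $|I_{00}|\ge\frac n2-\frac n6$ and $|I_{10}|\ge\frac n3-\frac n6$. Choose $\bu$ with $P(\bu)\ne P(\zero)$. Then $(\bx_S,\bx'_S)=(\bu,\zero)$ with probability at least $7^{-K}$.
\end{proof}

Let $\eta\le n^{-\delta}$ and $m=n^s$. Apply Theorem~\ref{thm:main} with $\delta(r+1)>s$, so that $\Delta=o(1)$. For large $n$ we have $Cm\le n^{s'}$. The groups of $P$ have even size, so every $f$ in $\cf_{P,n,m}$ takes the same value on a vector and on its complement. Hence, if $f(\bx)$ has a preimage other than $\bx$ and its complement, then it has one at distance between $1$ and $n/2$ from $\bx$. A uniform $\bx$ satisfies the weight condition of Lemma~\ref{lem:unique} with probability $1-o(1)$. In that case such a preimage exists with probability at most
\[
\sum_{t\ge1}n^t\exp\left(-7^{-K}tm/n\right)=o(1)~.
\]

Suppose that an efficient adversary inverts $\cf_{P,n,m}$ with probability $\alpha$. Given equations with a uniform secret $\bx$, run the adversary on the output of $\red$, and return its answer or the complement of its answer, at random. This recovers $\bx$ with probability at least $\alpha/2-o(1)$. By search-hardness, $\alpha=o(1)$. \qed

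\subsection{Proof of Theorem~\ref{thm:strong}}
\label{app:strong}

We use the following transformation of weak local PRGs into strong ones.

\begin{theorem}[\citealp{AK19}]
\label{thm:AK}
For all constants $K\in\mathbb N$, $a>0$ and $s_0,s>1$ there is a constant $K'$ such that the following holds. Any $K$-local ensemble with $n^{s_0}$ outputs that is an $n^{-a}$-PRG can be converted into a $K'$-local ensemble with $n^s$ outputs against which every efficient adversary has advantage $n^{-\omega(1)}$.
\end{theorem}

By Assumption~\ref{ass:one}, $(k,s',\eta)$-sparse LPN is hard for some $k\ge3$, $s'>1$ and low noise rate $\eta$. Choose a rational $s_0\in(1,s')$, and let $a=\frac{s'-s_0}{4}$. By Theorem~\ref{thm:goldreich}, there is a predicate $P$ of constant arity such that $\cf_{P,n,n^{s_0}}$ is an $n^{-a}$-PRG. Apply Theorem~\ref{thm:AK} to this ensemble. \qed

\subsection{Proof of Corollary~\ref{cor:dnf}}
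\label{app:dnf}

We adapt the encoding of \citet{DV21} to a general local ensemble. Suppose that $\cl$ efficiently learns DNF formulas with $q(N)$ terms over $N$ variables. Let $c\ge1$ be an integer such that, for large $N$, it uses at most $N^c$ examples to reach error $\frac1{10}$ with probability $\frac34$. By Theorem~\ref{thm:strong}, there is a $K$-local PRG with $m=n^{2c+1}$ outputs and negligible advantage, for a constant $K$. Write its $j$-th output as $P_j(\bx_{S_j})$.

Let $N=Kn+2^K$, which is at most $n^2$ for large $n$. We encode $j\in[m]$ by a vector $\bz^j\in\bits^N$. For $t\in[K]$ and $i\in[n]$, the coordinate $z^j_{t,i}$ is $0$ if $i$ is the $t$-th vertex of $S_j$, and $1$ otherwise. For $\bu\in\bits^K$, the coordinate $z^j_\bu$ is $P_j(\bu)$. Consider the formula
\[
\psi_\bx(\bz)=\bigvee_{\bu\in\bits^K}\Big(z_\bu\wedge\bigwedge_{t\in[K]}\ \bigwedge_{i:\,x_i\ne u_t}z_{t,i}\Big)~.
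\]
On $\bz^j$, the term of $\bu$ is satisfied exactly when $\bx_{S_j}=\bu$ and $P_j(\bu)=1$. Hence $\psi_\bx(\bz^j)=P_j(\bx_{S_j})$. The formula has $2^K\le q(N)$ terms for large $n$.

Given the generator and a string $\by\in\bits^m$, run $\cl$ on examples $(\bz^j,y_j)$ with independent uniform indices $j$. Accept if its hypothesis $h$ satisfies $h(\bz^j)=y_j$ for at least a $\frac9{10}$ fraction of all $j\in[m]$. Reject if $\cl$ or the evaluation of $h$ exceeds its time or sample bound.

If $\by$ is an output of the generator, then the examples are realized by $\psi_\bx$, and we accept with probability at least $\frac34$. If $\by$ is uniform, then $\cl$ sees at most $n^{2c}=o(m)$ of its bits, and the others are independent of $h$. By Hoeffding's inequality, we accept with probability $o(1)$. This contradicts the security of the generator.

Each term of a DNF formula is the complement of a halfspace on $\bits^N$. So, after flipping the labels, a learner for intersections of $q(N)$ halfspaces would learn $q(N)$-term DNF formulas. \qed

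\end{document}
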